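# Laws of the information algebras of imprecise probabilities on finite spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent sets of gambles and coherent lower previsions form information algebras under combination and extraction. We ask which laws these algebras obey when the possibility space is finite. On each finite space they satisfy the same identities, and these are decidable. Their conditional identities differ as soon as three variables have at least two values each. Our main result is that, if three variables have at least three values each, the conditional identities of either algebra form a $\Pi^1_1$-complete set. So, already on 27 possible worlds, they have no recursive, or even hyperarithmetical, axiomatization. The same holds for the conditional identities valid on all finite spaces over a fixed number $n\ge 3$ of variables. For $n=2$ the latter are decidable.

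**Contents.** 1 Introduction and Overview · 2 Desirability and Information Algebras · 3 Identities · 4 A Law of Lower Previsions · 5 Machines over Two Variables · 6 From Machines to Laws · 7 The Decision Problem · 8 Outlook

## 1 Introduction and Overview

Casanova, Kohlas & Zaffalon (2021) proved that coherent sets of gambles form an information algebra $\Phi$ in the sense of Kohlas (2003), and that coherent lower previsions form a second one, $\underline\Phi$. They used this to derive results on imprecise probabilities from a few algebraic axioms. Their main example is the theorem of Miranda & Zaffalon (2020) on the running intersection property. For given supports, that theorem says that certain equations between combinations and extractions imply certain others. We call such a conditional identity a *law*. In this paper we ask about the totality of laws on finite possibility spaces. Do the two algebras have the same laws? Can the axioms be completed so that all laws follow?

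After the preliminaries of Section 2, we treat laws without premises in Section 3. On every finite space, $\Phi$ and $\underline\Phi$ satisfy the same identities, and an algorithm recognizes them. In Section 4 we give a law with premises which holds for lower previsions on all finite spaces, but fails for sets of gambles on three binary variables. Casanova et al. noticed that the natural map from $\Phi$ to $\underline\Phi$ is not a homomorphism. Our law excludes every other map as well, on finite spaces with three non-trivial variables.

The second question takes most of the paper. From a decidable tree of finite sequences of integers we compute a law on three variables. If the tree has no infinite branch, the law holds for sets of gambles on every finite space. If it has one, the law fails for lower previsions on three ternary variables. Section 5 codes the tree by a machine which computes with pieces of information about two variables. Section 6 uses the third variable to quantify over all runs of the machine with finitely many equations. In Section 7 we conclude that the sets of laws are $\Pi^1_1$-complete. Thus no effective proof system derives exactly the valid laws, and no effective search refutes all the invalid ones.

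This separates imprecise probabilities from the set algebras to which they are linked by representation theorems (Kohlas & Schmid, 2020; Kohlas et al., 2021). Laws of relations can be hard to axiomatize (Hodkinson & Mikulás, 2000) and undecidable (Herrmann, 1995). But on a fixed finite space they are trivially decidable, and their finite counterexamples can be enumerated. The same two remarks apply to implications between conditional independence statements on finite spaces, which Li (2022) proved undecidable. The propositional logic of upper probabilities is even NP-complete (Halpern & Pucella, 2002).

Higher degrees of undecidability are known for first-order logics of probability (Abadi & Halpern, 1994) and for first-order theories of lattices of convex sets (Tressl, 2016). Both use nested quantifiers. The closest result we know is the $\Pi^1_1$-completeness of inclusion between linear images of an entropy cone (arXiv:2612.24922), where the sizes of the alphabets are unbounded. That work also stores discrete data at points of a parabola. Here the space can be fixed, and the language has neither numbers nor independence.

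## 2 Desirability and Information Algebras

Throughout, $I$ is a finite set of variables, each $\Omega_i$ is finite and non-empty, and $\Omega=\prod_{i\in I}\Omega_i$. Let $\mathcal L=\mathbb R^\Omega$ be the set of gambles, $\mathcal L^+$ the set of non-negative non-zero ones, and $\mathcal L_S$ the set of those depending only on the variables in $S$.

A set $D\subseteq\mathcal L$ is *coherent* if it contains $\mathcal L^+$, omits the zero gamble, and is closed under positive linear combinations. We put $D^\bullet=D\cup\{0\}$. Let $\Phi(\Omega)$ consist of the coherent sets and $\mathcal L$, and let $\mathcal C(X)$ be its least member containing $X$. The operations are
$$D_1\cdot D_2=\mathcal C(D_1\cup D_2),\qquad \epsilon_S(D)=\mathcal C(D\cap\mathcal L_S),\qquad \mathbf 0=\mathcal L,\qquad \mathbf 1=\mathcal L^+ .$$
We write $x\le y$ for $x\cdot y=y$, and say that $x$ has *support* $S$ if $\epsilon_S(x)=x$. In $\Phi(\Omega)$ the order is inclusion and the meet $\wedge$ is intersection.

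We take the following facts from Casanova et al. (2021). Combination is the join for this order, extraction is monotone and distributes over meets, and
$$\epsilon_S(x)\le x,\qquad \epsilon_S(\epsilon_S(x)\cdot y)=\epsilon_S(x)\cdot\epsilon_S(y),\qquad \epsilon_S\epsilon_T=\epsilon_{S\cap T}.\tag{1}$$
Further, $\epsilon_S(x)=\mathbf 0$ if and only if $x=\mathbf 0$, and $\epsilon_\emptyset(x)=\mathbf 1$ if $x\neq\mathbf 0$.

Let $\Delta$ and $\Delta_i$ be the simplices of mass functions on $\Omega$ and $\Omega_i$. We write $p(f)$ for an expectation and $p_S$ for a marginal. By the lower envelope theorem (Walley, 1991), we identify the algebra $\underline\Phi(\Omega)$ of lower previsions with the family of compact convex sets $K\subseteq\Delta$. Combination is intersection, $\mathbf 0=\emptyset$, $\mathbf 1=\Delta$, and
$$\epsilon_S(K)=\{p\in\Delta: p_S=q_S\text{ for some }q\in K\}.\tag{2}$$
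Here the order is *reverse* inclusion. The algebra $\underline\Phi(\Omega)$ is isomorphic to a subalgebra of $\Phi(\Omega)$, formed by $\mathcal L$ and the *strictly desirable* sets. These are the coherent $D$ such that every $f\in D\setminus\mathcal L^+$ satisfies $f-\delta\in D$ for some $\delta>0$.

**Definition 1 (Law).** A *term* is built from unknowns and $\mathbf 0,\mathbf 1$ by combination and extraction. A *law* is an implication
$$s_1=t_1\ \&\ \dots\ \&\ s_k=t_k\ \Rightarrow\ s=t$$
between equations of terms. It *holds* in an algebra if it is true for all values of the unknowns. An *identity* is a law with $k=0$.

Meets are not allowed in laws. The statements "$x\le y$", "$x$ has support $S$" and "$x\ne\mathbf 0$" can all be written as equations. Every law of $\Phi(\Omega)$ is a law of $\underline\Phi(\Omega)$.

We need two elementary descriptions of subalgebras. Call $D$ *finitely generated* if $D=\mathcal C(X)$ with $X$ finite. An element with support $S$ is a directed union of elements generated by finite subsets of $\mathcal L_S$. Combination and extraction commute with directed unions. Put
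$$D^\circ=\{p\in\Delta: p(f)>0\text{ for all }f\in D\}.$$
This is a convex subset of the set $\Delta^\circ$ of strictly positive mass functions.

**Lemma 1.** *The finitely generated elements form a subalgebra of $\Phi(\Omega)$. For such elements the following hold.*

1. *$f\in D$ if and only if $p(f)>0$ for all $p\in D^\circ$. In particular, $D^\circ=\emptyset$ if and only if $D=\mathbf 0$.*
2. *$(D_1\cdot D_2)^\circ=D_1^\circ\cap D_2^\circ$.*
3. *$\epsilon_S(D)^\circ=\{p\in\Delta^\circ:p_S=q_S\text{ for some }q\in D^\circ\}$.*

*Proof.* The null element causes no difficulty. If $D$ is coherent and finitely generated, then $D^\bullet$ is a pointed polyhedral cone. Its dual has a non-empty interior, which consists of the positive multiples of members of $D^\circ$. Item 1 follows by duality, and item 2 is immediate.

The cone $D^\bullet\cap\mathcal L_S$ is polyhedral, so $\epsilon_S(D)$ is finitely generated. By Farkas' lemma, the dual of this cone consists of the restrictions to $\mathcal L_S$ of the members of the dual of $D^\bullet$. Linear images commute with relative interiors (Rockafellar, 1970, Theorem 6.6). This gives item 3. ∎

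Let $\mathcal R(\Omega)$ be the family of compact convex subsets of $\prod_i\Delta_i$. Combination is intersection, and $\epsilon_S$ is cylindrification, which frees the coordinates outside $S$. The order is reverse inclusion, and the meet of finitely many elements is the convex hull of their union.

**Lemma 2.** *The map $Y\mapsto\{p\in\Delta:(p_i)_{i\in I}\in Y\}$ embeds the information algebra $\mathcal R(\Omega)$ into $\underline\Phi(\Omega)$.*

*Proof.* It preserves intersections, $\mathbf 0$ and $\mathbf 1$, and product measures show that it is injective. For extraction, one inclusion is clear. Conversely, suppose that $(p_i)_{i\in S}$ extends to a point $y\in Y$. Then $p_S\otimes\bigotimes_{i\notin S}y_i$ lies in the image of $Y$ and has marginal $p_S$. ∎

## 3 Identities

**Theorem 1.** *Let $\Omega$ be finite.*

1. *$\Phi(\Omega)$ and $\underline\Phi(\Omega)$ satisfy the same identities.*
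2. *Given $\Omega$ and an identity, one can decide whether it holds.*

*Proof.* It is enough to treat inequalities $t\le s$. We begin with a remark. Suppose that $p\in s(K_1,\dots,K_k)$, where the $K_j$ are convex sets and extraction is given by (2), either in $\Delta$ or in $\Delta^\circ$. Unwinding $s$ produces one witness for each occurrence of an extraction, and one member of $K_j$ for each occurrence of the $j$-th unknown. So $p$ remains in the value of $s$ if each $K_j$ is replaced by the convex hull $K_j'$ of these members.

1. Assume that $t\le s$ holds in $\underline\Phi(\Omega)$. By directed unions, it suffices to prove it for finitely generated $D_1,\dots,D_k$. Let $p\in s(D_1,\dots,D_k)^\circ$. Lemma 1 and the remark give finitely many strictly positive witnesses and polytopes $K'_j\subseteq D_j^\circ$.

   Let $u$ be the uniform mass function. For small $\delta>0$, the point $p$ and all witnesses lie in $\Delta_\delta=(1-\delta)\Delta+\delta u$. The map $q\mapsto(1-\delta)q+\delta u$ preserves and reflects equality of marginals. Hence the compact convex subsets of $\Delta_\delta$, with extraction taken inside $\Delta_\delta$, form an algebra isomorphic to $\underline\Phi(\Omega)$. In this algebra $p\in s(K'_1,\dots,K'_k)\subseteq t(K'_1,\dots,K'_k)$. As $\Delta_\delta\subseteq\Delta^\circ$, Lemma 1 yields $p\in t(D_1,\dots,D_k)^\circ$. Item 1 of that lemma now gives $t\le s$.

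2. By the remark and monotonicity, a failure of $t\le s$ in $\underline\Phi(\Omega)$ occurs already for polytopes whose numbers of vertices are bounded by the length of $s$. The existence of such a failure is a first-order sentence about the ordered field of reals. Such sentences are decidable (Tarski, 1951). ∎

## 4 A Law of Lower Previsions

With premises, the two algebras can be told apart. Sets of gambles can describe a strict order without a last element, and lower previsions cannot. The proof exchanges two limits, as in the stability of Hilbert spaces (Krivine & Maurey, 1981).

**Theorem 2.** *Let $\{1,2,3\}\subseteq I$. Consider the law with premises*
$$\epsilon_{\{i,j\}}(x_{ij})=x_{ij},\qquad \epsilon_{\{i\}}(x_{ij})=\mathbf 1,\qquad x_{ik}\le x_{ij}\cdot x_{jk}\qquad(\{i,j,k\}=\{1,2,3\})$$
*and conclusion $x_{12}\cdot x_{21}\neq\mathbf 0$.*

1. *It holds in $\underline\Phi(\Omega)$ for every finite $\Omega$.*
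2. *It fails in $\Phi(\Omega)$ if $|\Omega_1|,|\Omega_2|,|\Omega_3|\ge2$.*

*Proof.*

1. View $x_{ij}$ as a closed set of mass functions on $\Omega_i\times\Omega_j$. Let $\bar k\in\{1,2,3\}$ be the residue of $k$ modulo 3. By the second premise, every mass function on $\Omega_i$ extends to a member of $x_{ij}$. So there is a Markov chain $Y_1,Y_2,\dots$, with $Y_k$ in $\Omega_{\bar k}$, such that the distribution of $(Y_k,Y_l)$ lies in $x_{\bar k\bar l}$ when $l=k+1$. The same then holds for all $k<l$ with $\bar k\ne\bar l$. Indeed, if $l>k+1$, some intermediate index has the third residue, and we use induction and the third premise.

   Pass to subsequences of the indices $k\equiv1$ and $l\equiv2$ along which the indicators of $Y_k=\omega_1$ and $Y_l=\omega_2$ converge weakly in $L^2$, to $\varphi_{\omega_1}$ and $\psi_{\omega_2}$. Both iterated limits of $\Pr(Y_k=\omega_1,Y_l=\omega_2)$ equal $\langle\varphi_{\omega_1},\psi_{\omega_2}\rangle$. Letting $l\to\infty$ first shows that this mass function lies in $x_{12}$. The other order shows that it lies in $x_{21}$.

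2. Let $e_i$ be the indicator of a non-empty proper subset of $\Omega_i$, and put $x_{ij}=\mathcal C(\{e_j-e_i\})$. This set is coherent. A gamble in $\mathcal L_{\{i\}}$ which dominates a non-negative multiple of $e_j-e_i$ is non-negative. So the second premise holds, and the others are clear. But $x_{12}\cdot x_{21}=\mathbf 0$. ∎

**Corollary 1.** *If three variables of $\Omega$ have at least two values, there is no map from $\Phi(\Omega)$ to $\underline\Phi(\Omega')$ preserving combination, extraction, $\mathbf 0$ and $\mathbf 1$, for any finite space $\Omega'$ over $I$.*

*Proof.* The images of the sets in item 2 would contradict item 1. ∎

## 5 Machines over Two Variables

In this section and the next, $I=\{1,2,3\}$. We write $\exists_i=\epsilon_{I\setminus\{i\}}$, and $\lambda$ denotes the empty word.

**Definition 2 (Transition and counter).** A *transition* on the variable $i\in\{1,2\}$ is a pair $a=(a',a'')$ of elements with support $\{i,3\}$. It acts on elements $Y$ with support $\{1,2\}$ by
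$$\overrightarrow a(Y)=\exists_3(a''\cdot\exists_i(a'\cdot Y)),\qquad \overleftarrow a(Y)=\exists_3(a'\cdot\exists_i(a''\cdot Y)).$$
For a finite alphabet $\Sigma$, a *$\Sigma$-counter* on $i$ consists of elements $O,G$ with support $\{i\}$ and a transition on $i$ for each letter $a$, such that
$$O\ne\mathbf 0,\qquad G\le O,\qquad G\le\overrightarrow a(G),\qquad\overleftarrow a(\mathbf 1)\le G .$$
Its *states* are $N_\lambda=O$ and $N_{wa}=\overrightarrow a(N_w)$. With a single letter we speak of a *counter*, with states $N_0,N_1,\dots$

**Lemma 3.** *Let $a$ be a transition on $i$, and let $Y,Y'$ have support $\{1,2\}$.*

1. *$Y'\cdot\overrightarrow a(Y)=\mathbf 0$ if and only if $Y\cdot\overleftarrow a(Y')=\mathbf 0$.*
2. *If $Y'$ has support $\{3-i\}$, then $\overleftarrow a(Y\cdot Y')=\overleftarrow a(Y)\cdot Y'$.*
3. *The states of a $\Sigma$-counter have support $\{i\}$ and satisfy $G\le N_w\neq\mathbf 0$.*

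*Proof.* By (1), both conditions of item 1 are equivalent to $\exists_i(a'\cdot Y)\cdot\exists_i(a''\cdot Y')=\mathbf 0$. Item 2 and the claim about supports also follow from (1). Monotonicity gives $G\le N_w$. Hence $N_w\cdot\overleftarrow a(\mathbf 1)=N_w$, and by item 1, $N_w\ne\mathbf 0$ implies $N_{wa}\ne\mathbf 0$. ∎

Our examples will lie in $\mathcal R(\Omega)$ with all $|\Omega_i|\ge3$. We then place the unit square in each $\Delta_i$ by an affine injection. Its lower edge is written $[0,1]$, and $\gamma(t)=(t,t^2)$. A compact convex relation on the square defines a transition, with $a'$ the relation and $a''$ the diagonal. Then $\overrightarrow a$ and $\overleftarrow a$ are image and preimage in coordinate $i$. We use the following standard fact repeatedly.

> **(F)** Let $x$ be an extreme point of a convex set $G$, and let $X$ be a set of pairs with first components in $G$. The section of $\operatorname{conv}X$ over $x$ is the convex hull of the section of $X$ over $x$.

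**Definition 3 (Machine).** A *local term* is built from unknowns by $\cdot$, $\wedge$, $\exists_2$ and $\exists_3$. A *machine* consists of

- a finite alphabet $\Sigma$;
- a finite list $\bar c$ of *parameters*, with finitely many *side conditions*, which are equations as in Definition 1;
- a finite list $\bar r$ of *registers*, one of which is the output;
- local terms $t_r(\bar c)$ and $t_{a,r}(\bar c,\bar r)$ beginning with $\exists_3$, for each register $r$ and letter $a$.

A *setting* gives the parameters values with support $\{2,3\}$ which satisfy the side conditions. It determines contents $r^\lambda=t_r(\bar c)$ and $r^{wa}=t_{a,r}(\bar c,\bar r^{\,w})$, all with support $\{2\}$. The setting is *silent* if the output is $\mathbf 0$ after every word.

The constants $\mathbf 0$ and $\mathbf 1$ are available as parameters, through side conditions.

It is convenient to describe a machine by a nondeterministic flow chart. This is a finite directed graph with a start node and an end node. Each edge carries an assignment $r:=t$ or a test $t\neq\mathbf 0$. To obtain a machine, take the edges as letters and add a flag register for each node. Initially the flag of the start is $\mathbf 1$ and the others are $\mathbf 0$. An edge from $q$ to $q'$ performs its assignment, if any, and passes the flag of $q$ to $q'$, combined with $\exists_2\exists_3t$ in the case of a test. It sets all other flags to $\mathbf 0$. The output is the flag of the end. A setting is then silent if and only if no path from the start to the end passes all its tests.

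The next lemma is the source of the high complexity. It says that a certain iteration reaches its target, but puts no bound on the number of steps. For coherent $D$ with support $\{i\}$, let
$$\mathcal M(D)=\{p\in\Delta_i:p(f)\ge0\text{ for all }f\in D\cap\mathcal L_{\{i\}}\}$$
be its credal set, which is non-empty. The lower prevision of a finite meet is the minimum of the lower previsions. So the credal set of a finite meet is the convex hull of the credal sets.

**Lemma 4.** *Let $A,U$ be coherent with support $\{2\}$, and let $C_0,C_1$ be coherent with support $\{3\}$. Put*
$$W=(U\cdot C_0)\wedge(A\cdot C_1),\qquad H_0=U,\qquad H_{n+1}=\exists_3(W\cdot\exists_2(W\cdot H_n)).\tag{3}$$
*If $\mathcal M(A)$ and $\mathcal M(U)$ have the same affine hull, then $H_n\cdot A\ne\mathbf 0$ for some $n$.*

*Proof.* Let $V_n=\exists_2(W\cdot H_n)$. By (1), $U\cdot C_0$ and $A\cdot C_1$ are coherent. By induction, $H_n\le U$ and $V_n\le C_0$. So $W\cdot H_n$ and $W\cdot V_n$ lie below $U\cdot C_0$ and are coherent.

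Let $f\in H_{n+1}\cap\mathcal L_{\{2\}}$. Then $f\in W\cdot V_n$, so there are $g\in V_n^\bullet\cap\mathcal L_{\{3\}}$ and, in turn, $h\in H_n^\bullet\cap\mathcal L_{\{2\}}$ with
$$f-g\in W^\bullet,\qquad g-h\in W^\bullet .$$
Fix $q_j\in\mathcal M(C_j)$ and put $s_j=q_j(g)$ for $j=0,1$. A gamble in $(U\cdot C_0)^\bullet$ dominates the sum of a member of $U^\bullet\cap\mathcal L_{\{2\}}$ and a member of $C_0^\bullet\cap\mathcal L_{\{3\}}$. Its average over the third variable under $q_0$ therefore lies in $U^\bullet$. The same applies to $A$, $C_1$ and $q_1$. Hence
$$f-s_0,\ s_0-h\in U^\bullet,\qquad f-s_1,\ s_1-h\in A^\bullet.\tag{4}$$

Choose $u$ and $v$ in the relative interiors of $\mathcal M(U)$ and $\mathcal M(A)$. Since the affine hulls agree, there is $\rho\in(0,1)$ with $u'=\rho u+(1-\rho)v\in\mathcal M(U)$. Let $z_n=\rho^nu+(1-\rho^n)v$. Then $z_{n+1}=\rho^nu'+(1-\rho^n)v$, and (4) gives
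$$z_{n+1}(f)\ \ge\ \rho^ns_0+(1-\rho^n)s_1\ \ge\ z_n(h).$$
By induction, $z_n\in\mathcal M(H_n)$ for all $n$.

Now $z_n$ tends to $v$ within the common affine hull, so $z_n\in\mathcal M(A)$ for some $n$. For this $n$ and any $f$ as above, (4) gives $s_1\ge z_n(h)\ge0$. Hence $f=(f-s_1)+s_1\in A^\bullet$. As $f\ne0$, we obtain $H_{n+1}\le A$, and so $H_{n+1}\cdot A=A\neq\mathbf 0$. ∎

A *tree* will be a prefix-closed set of finite sequences of natural numbers, given by a primitive recursive membership test. It is *well-founded* if it has no infinite branch.

**Theorem 3.** *From a tree $\mathcal T$ one can compute a machine with the following properties.*

1. *If $\mathcal T$ is well-founded, it has no silent setting in $\Phi(\Omega)$ for any finite $\Omega$.*
2. *Otherwise it has a silent setting in $\mathcal R(\Omega)$ whenever all $|\Omega_i|\ge3$.*

*Proof.* Besides $\mathbf 0$ and $\mathbf 1$, the parameters and side conditions describe

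- a counter $(O,G,b)$ on variable 2, with states $N_n$;
- a transition $\pi$ on variable 2 with $\overleftarrow\pi(\mathbf 1)\le G$;
- non-null elements $C_0,C_1$ with support $\{3\}$.

Fix a computable bijection $\tau\mapsto\#\tau$ from binary words to $\mathbb N$, and put $P_\tau=\overrightarrow\pi(N_{\#\tau})$. By Lemma 3, $P_\tau\ne\mathbf 0$ in every setting.

Some registers hold states $N_n$, which we read as numbers. The assignments $r:=O$, $r:=r'$ and $r:=\overrightarrow b(r')$ provide zero, copying and successor. We read the test $r\cdot r'\ne\mathbf 0$ as a test of equality. A nondeterministic flow chart can guess numbers, and so it can check that a number is positive and find its predecessor. It can thus simulate any register machine (Minsky, 1967). True equality tests are passed in every setting, since $N_n\neq\mathbf 0$.

A *certificate* consists of a binary word $\sigma$, numbers $n_1,\dots,n_m$, and non-empty finite sets $F,F_1,\dots,F_m$ of binary words, such that

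- the words in $F$ extend $\sigma1$, and those in $F_k$ extend $\sigma0^k$;
- $\mathcal T$ contains no sequence $(j_1,\dots,j_m)$ with $j_k\le n_k$ for all $k$.

Being a certificate is decidable. Our flow chart guesses a certificate and verifies it. Then, for $k=1,\dots,m$, it loads two registers with
$$A=\bigwedge_{\tau\in F}P_\tau,\qquad U=\bigwedge_{\tau\in F_k}P_\tau ,$$
computes $H_{n_k}$ by (3), and performs the *$k$-th main test* $H_{n_k}\cdot A\ne\mathbf 0$. After the last of these it goes to the end node.

1. Consider any setting in $\Phi(\Omega)$. For a word $\sigma$, let $L_\sigma$ be the affine hull of the union of the sets $\mathcal M(P_\tau)$, over all $\tau$ extending $\sigma$. Choose $\sigma$ so that $\dim L_\sigma$ is least. Then $L_{\sigma'}=L_\sigma$ for every extension $\sigma'$ of $\sigma$. As the dimension is finite, we can choose finite sets $F$ and $F_k$, $k\ge1$, of extensions of $\sigma1$ and $\sigma0^k$ whose meets all have credal sets with affine hull $L_\sigma$.

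   By Lemma 4, for each $k$ there is $n_k$ for which the $k$-th main test is passed. The sequences in $\mathcal T$ bounded termwise by $(n_k)$ form a finitely branching well-founded tree. By König's lemma it has no sequence of some length $m\ge 1$. We have found a certificate which passes all tests, so the setting is not silent.

2. Let $(\beta_1,\beta_2,\dots)$ be a branch. Define closed intervals $J_\tau$, starting from $J_\lambda=[0,1]$. If $\tau$ has length $l-1$, let $J_{\tau0}$ and $J_{\tau1}$ be the subintervals at the left and right ends of $J_\tau$ of relative length $2^{-2-\max(\beta_1,\dots,\beta_l)}$. Pick $p_\tau\in J_\tau$.

   Let $O=\{\gamma(1)\}$, let $G$ be the closed convex hull of the points $\gamma(2^{-n})$, and let $b$ be given by the map $(x,y)\mapsto(x/2,y/4)$. Let $\pi$ be given by the closed convex hull of the pairs $(\gamma(2^{-\#\tau}),p_\tau)$. Take $C_0=\{0\}$ and $C_1=\{1\}$ in $[0,1]\subseteq\Delta_3$. The side conditions hold. We have $N_n=\{\gamma(2^{-n})\}$, so only true equality tests are passed. The pairs defining $\pi$ accumulate only over $\gamma(0)$, so (F) gives $P_\tau=\{p_\tau\}$.

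   Consider any certificate. Since $(\beta_1,\dots,\beta_m)\in\mathcal T$, there is $k$ with $n_k<\beta_k$. Rescale $J_\sigma$ to $[0,1]$ and put $\delta=2^{-2-\beta_k}$. In the $k$-th main test, $U\subseteq[0,\delta]$ and $A\subseteq[1/2,1]$. Hence
   $$W=\operatorname{conv}\big((U\times\{0\})\cup(A\times\{1\})\big)\subseteq\{(x,y):y/2\le x\le y+\delta\}.$$
   If $(x,y)$ and $(x',y)$ lie in $W$, then $x'\le2x+\delta$. So $H_n\subseteq[0,(2^{n+1}-1)\delta]$ for all $n$. For $n=n_k$ the right endpoint is below $1/2$, and the test fails. The setting is silent. ∎

## 6 From Machines to Laws

Silence is an infinite conjunction, with one condition for each word. To express it by finitely many equations, we store the word in variable 1. We first need a way to attach a register content to a word. The following is a variant of the strong product of sets of gambles (De Cooman & Miranda, 2012).

For $\nu\in\Delta_1$ and $f\in\mathcal L$, let $\nu f\in\mathcal L_{\{2,3\}}$ be the average of $f$ over the first variable. If $D$ is finitely generated with support $S$, we also write $D^\circ$ for the set of $S$-marginals of $D^\circ$.

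Let $N$ be coherent with support $\{1\}$. A property holds for *$N$-almost all $\nu$* if it holds on $\tilde N^\circ$ for some finitely generated $\tilde N\le N$ with support $\{1\}$. By Lemma 1, these sets $\tilde N^\circ$ are non-empty, and their family is closed under finite intersections. For $Y\in\Phi(\Omega)$ with support $\{2,3\}$, put
$$N\boxtimes Y=\{f\in\mathcal L:\nu f\in Y\text{ for $N$-almost all }\nu\}.$$

**Lemma 5.** *The following hold.*

1. *$N\boxtimes Y$ lies in $\Phi(\Omega)$ and $N\cdot Y\le N\boxtimes Y$. It is coherent if $Y$ is.*
2. *If $t$ is a local term and $X_j\le N\boxtimes Y_j$ for all $j$, then $t(\bar X)\le N\boxtimes t(\bar Y)$.*
3. *Let $a$ be a transition on variable 1 with $\overrightarrow a(N)\ne\mathbf 0$. If $Y$ has support $\{2\}$ and $X\le N\boxtimes Y$ has support $\{1,2\}$, then $\overrightarrow a(X)\le\overrightarrow a(N)\boxtimes Y$.*

*Proof.*

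1. If $Y=\mathcal L$, the product is $\mathcal L$. Otherwise it is closed under positive linear combinations and omits the zero gamble. It contains $\mathcal L^+$ because the $\nu$ are strictly positive. It clearly contains $N\cap\mathcal L_{\{1\}}$ and $Y\cap\mathcal L_{\{2,3\}}$.

2. The map $Y\mapsto N\boxtimes Y$ preserves binary meets, and so is monotone. This settles $\wedge$ and $\cdot$. If $f$ does not depend on the variable $i\in\{2,3\}$, neither does $\nu f$. Hence $\exists_i(N\boxtimes Y)\le N\boxtimes\exists_iY$. Conclude by induction on $t$.

3. We may assume that $Y$ is coherent. Let $f\in\overrightarrow a(X)\cap\mathcal L_{\{1,2\}}$. Then $f\in\overrightarrow d(\tilde X)$, where $d$ is a transition with finitely generated components below those of $a$, and $\tilde X$ is generated by some $g_1,\dots,g_k\in X\cap\mathcal L_{\{1,2\}}$. Choose a finitely generated $\tilde N\le N$ with support $\{1\}$ such that $\nu g_j\in Y$ for all $j$ and all $\nu\in\tilde N^\circ$. The element $\overrightarrow d(\tilde N)$ is finitely generated and lies below $\overrightarrow a(N)$. It suffices to show that $\nu'f\in Y$ for every $\nu'\in\overrightarrow d(\tilde N)^\circ$.

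   By Lemma 1 there are mass functions $\mu\in(d')^\circ$ and $\mu'\in(d'')^\circ$ on $\Omega_1\times\Omega_3$ with
   $$\mu_3=\mu'_3,\qquad \mu'_1=\nu',\qquad \nu:=\mu_1\in\tilde N^\circ.$$
   Let $\tilde Y\le Y$ be generated by the gambles $\nu g_j$, and let $y\in\tilde Y^\circ$ be a mass function on $\Omega_2$. Then $\mu\otimes y\in(d'\cdot\tilde X)^\circ$. The mass function $\mu'\otimes y$ has the same marginal on $\{2,3\}$, so it lies in $(d''\cdot\exists_1(d'\cdot\tilde X))^\circ$. It therefore gives $f$ positive expectation, that is, $y(\nu'f)>0$. As $y$ was arbitrary, Lemma 1 gives $\nu'f\in\tilde Y\subseteq Y$. ∎

One obstacle remains. Convexity forces us to store mixtures of words along with the words, and on mixtures the output need not be null. Premises (L2)–(L4) below test the output on the words alone.

**Theorem 4.** *From a machine one can compute a law with the following properties.*

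1. *If the law fails in $\Phi(\Omega)$, the machine has a silent setting in $\Phi(\Omega)$.*
2. *If all $|\Omega_i|\ge3$ and the machine has a silent setting in $\mathcal R(\Omega)$, the law fails in $\mathcal R(\Omega)$.*

*Proof.* The unknowns of the law stand for

- a setting $\bar c$ of the machine;
- a $\Sigma$-counter $(O,G,(a)_{a\in\Sigma})$ on variable 1, with states $N_w$;
- a counter $(O',G',b)$ on variable 2, with states $N'_n$;
- elements $Q$, $E$ and $R_r$ (one for each register) with support $\{1,2\}$, and an element $Z$ with support $\{2\}$.

All unknowns other than $\bar c$ are new. The premises consist of the equations expressing this description, together with the following, for all registers $r$ and letters $a$:
$$\begin{aligned}
&\text{(L1)} && R_r\le O\cdot t_r(\bar c), && R_r\le\overrightarrow a\big(t_{a,r}(G\cdot\bar c,\bar R)\big),\\
&\text{(L2)} && Q\le O\cdot O', && Q\le\overrightarrow a\big(\overrightarrow b(Q)\big),\\
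&\text{(L3)} && E\le Q\cdot\exists_2R_{\rm out}, && E\le\overleftarrow a(E),\\
&\text{(L4)} && Z\le E\cdot O, && Z\le\overleftarrow b(Z),\qquad Z\cdot O'=\mathbf 0 .
\end{aligned}$$
Here $G\cdot\bar c$ is formed componentwise. The conclusion is $\mathbf 0=\mathbf 1$, so the law fails exactly when the premises have a solution.

Meets occur only on the right-hand sides in (L1). We remove them, innermost first, by replacing $s\wedge s'$ with a new unknown $y$ and adding the premises $y\le s$ and $y\le s'$. By monotonicity, this does not change solvability in $\Phi(\Omega)$ or in $\mathcal R(\Omega)$. We may therefore argue with the premises as displayed.

1. Take a solution in $\Phi(\Omega)$. We claim that for all words $w$,
$$R_r\le N_w\boxtimes r^w,\qquad Q\le N_w\boxtimes N'_{|w|}.\tag{5}$$
For $w=\lambda$ this is item 1 of Lemma 5. Since $G\le N_w$, that item also gives $G\cdot c\le N_w\boxtimes c$ for every $c$ with support $\{2,3\}$. The step from $w$ to $wa$ then follows from (L1), (L2) and items 2 and 3 of that lemma.

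   By (L4) and item 1 of Lemma 3, induction gives $Z\cdot N'_n=\mathbf 0$ for all $n$. Next,
   $$E\cdot N_w\cdot N'_n=\mathbf 0\quad\text{for all }w\text{ and }n.\tag{6}$$
   For $w=\lambda$ this follows from $Z\le E\cdot O$. By Lemma 3, the assertion for $wa$ is equivalent to $\overleftarrow a(E)\cdot N_w\cdot N'_n=\mathbf 0$. This follows from the assertion for $w$ and (L3).

   Suppose that the output after some word $w$ is not $\mathbf 0$. Applying $\exists_2$ to it gives $\mathbf 1$. Then (L3), (5) and Lemma 5 give $E\le N_w\boxtimes N'_{|w|}$. This coherent set also lies above $N_w$ and $N'_{|w|}$, contrary to (6). So $\bar c$ is silent.

2. Let $\bar c$ be a silent setting in $\mathcal R(\Omega)$. Recall that $\le$ now means $\supseteq$.

   *The counters.* Regard the letters as digits in some base $B\ge2$. Let $\theta_w$ be the reciprocal of the integer with digits $1w$. These numbers are distinct, accumulate only at $0$, and satisfy $\theta_w/(2B)\le\theta_{wa}\le\theta_w/2$. Let $O=\{\gamma(1)\}$, and let $G$ be the closed convex hull of the points $\gamma(\theta_w)$. Let $a$ be given by the closed convex hull of the pairs $(\gamma(\theta_w),\gamma(\theta_{wa}))$. This defines a $\Sigma$-counter. If $\xi$ denotes the first coordinate in the square, every pair $(x,x')$ in the relation $a$ satisfies
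   $$\xi(x)/(2B)\le\xi(x')\le\xi(x)/2.\tag{7}$$
   Let $O'=\{1\}$ and $G'=[0,1]$, and let $b$ be given by $y\mapsto y/(2B)$ on $[0,1]$.

   Write $Y[w]$ for the section of $Y$ over $\gamma(\theta_w)\in\Delta_1$, viewed as an element with support $\{2,3\}$. Taking sections commutes with $\cdot$, $\exists_2$ and $\exists_3$. By (F), it also commutes with meets of elements contained in $G$. Again by (F), for $Y$ with support $\{1,2\}$,
   $$\overrightarrow a(Y)[wa]=Y[w],\qquad \overleftarrow a(Y)[w]=Y[wa],\tag{8}$$
   and $\overrightarrow a(Y)[v]=\emptyset$ if $v$ does not end in $a$.

   *The registers.* Put $R_r^{(0)}=G$ and
   $$R_r^{(m+1)}=\big(O\cdot t_r(\bar c)\big)\wedge\bigwedge_{a\in\Sigma}\overrightarrow a\big(t_{a,r}(G\cdot\bar c,\bar R^{(m)})\big).$$
   These compact convex sets are contained in $G$, so by monotonicity they decrease with $m$. Let $R_r$ be their intersection. Each right-hand side in (L1) is contained in every $R_r^{(m+1)}$, so (L1) holds. Induction on $|w|$, using (8), shows that $R_r^{(m)}[w]=r^w$ for $m>|w|$. Hence $R_r[w]=r^w$. In particular, $R_{\rm out}[w]=\emptyset$ for all $w$.

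   *The remaining unknowns.* Let $Q=\{(x,y)\in G\times[0,1]:y\le\xi(x)\}$. By (7), it satisfies (L2), and $\overleftarrow a(Q)\subseteq Q$. Put $E^{(0)}=Q$ and
   $$E^{(m+1)}=(Q\cdot\exists_2R_{\rm out})\wedge\bigwedge_{a\in\Sigma}\overleftarrow a(E^{(m)}).$$
   As before, these sets decrease and their intersection $E$ satisfies (L3). Since $R_{\rm out}[w]$ is empty, (8) gives
   $$E^{(m+1)}[w]=\operatorname{conv}\bigcup_{a\in\Sigma}E^{(m)}[wa].$$
   By induction on $m$, we get $E^{(m)}[w]\subseteq[0,2^{-m}\theta_w]$ for all $w$. Therefore $E[\lambda]\subseteq\{0\}$, and (L4) holds with $Z=\{0\}$. ∎

## 7 The Decision Problem

A set of integers is $\Pi^1_1$ if it can be defined by one universal quantifier over sets of integers, followed by an arithmetical condition. It is *$\Pi^1_1$-complete* if, in addition, every $\Pi^1_1$ set reduces to it by a computable map. The set of codes of well-founded trees is $\Pi^1_1$-complete, and it reduces to no hyperarithmetical set (Rogers, 1967, Chapter 16).

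**Theorem 5.** *Let $\Omega$ be a finite space over $I$ in which at least three variables have at least three values. Each of the following sets is $\Pi^1_1$-complete:*

1. *the laws of $\Phi(\Omega)$;*
2. *the laws of $\underline\Phi(\Omega)$;*
3. *the laws which hold in $\Phi(\Omega')$ for all finite spaces $\Omega'$ over $I$;*
4. *the laws which hold in $\underline\Phi(\Omega')$ for all finite spaces $\Omega'$ over $I$.*

*Proof.* Split $I$ into three blocks, each containing one of the three given variables, and treat the blocks as single variables. Theorems 3 and 4 turn a tree $\mathcal T$ into a law $\Lambda_{\mathcal T}$. If $\mathcal T$ is well-founded, $\Lambda_{\mathcal T}$ belongs to set 3, which is the smallest of the four sets. Otherwise it fails in $\mathcal R(\Omega)$. By Lemma 2 it is then outside set 2, which is the largest. So well-foundedness reduces to all four sets.

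It remains to show that the sets are $\Pi^1_1$. The definition of $\Phi(\Omega)$ makes sense over any ordered field $\mathbb F$. Coherence, strict desirability and both operations are first-order definable in $\mathbb F$, with predicates for the sets involved. For instance, a consistent combination is $(D_1^\bullet+D_2^\bullet)\setminus\{0\}$. By the Löwenheim–Skolem theorem, a law which fails over $\mathbb R$ fails over a countable Archimedean ordered field. If the counterexample consists of strictly desirable or null elements, this is preserved.

Conversely, such a field $\mathbb F$ is a subfield of $\mathbb R$. Send each element $D$ over $\mathbb F$ to $\mathcal C(D)$, computed over $\mathbb R$. This map preserves combination, $\mathbf 0$ and $\mathbf 1$. A finite system of linear inequalities over $\mathbb F$ with a real solution has a solution in $\mathbb F$. So $\mathcal C(D)\cap\mathbb F^\Omega=D$, and the map is injective. For $f_1,\dots,f_k\in\mathbb F^\Omega$, the cone $\{\alpha\ge0:\sum\alpha_jf_j\in\mathcal L_S\}$ is generated by vectors over $\mathbb F$. So the map preserves extraction. It preserves strict desirability, because a positive combination outside $\mathcal L^+$ has a summand outside $\mathcal L^+$.

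Thus a law fails if and only if some countable Archimedean ordered field, with finitely many predicates, satisfies a first-order sentence computed from the law and the space. This is one existential set quantifier followed by an arithmetical condition. A further existential quantifier over finite spaces does not change this form. ∎

**Corollary 2.** *Let $\Omega$ be as in Theorem 5.*

1. *None of the four sets consists exactly of the laws which follow from a recursively enumerable, or even hyperarithmetical, set of first-order axioms.*
2. *Some law fails in $\underline\Phi(\Omega)$, although on every finite space it holds for finitely generated sets of gambles and for credal sets which are polytopes.*

*Proof.* The consequences of a hyperarithmetical set of axioms form a hyperarithmetical set. This gives item 1.

For item 2, fix a space and a number of generators or vertices. Failure of a law is then decidable by Tarski's theorem. So the laws which never fail in this way form a set with recursively enumerable complement. It contains $\Lambda_{\mathcal T}$ for every well-founded $\mathcal T$. As well-foundedness does not reduce to such a set, it also contains $\Lambda_{\mathcal T}$ for some tree with an infinite branch. ∎

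For sets 3 and 4, the number three of variables cannot be lowered. This follows from a theorem of Segerberg (1973); see also Gabbay et al. (2003). It says that a bimodal formula satisfiable on a set with two commuting equivalence relations is satisfiable on a finite Cartesian product with its two coordinate equivalences, and that this satisfiability problem is decidable.

**Proposition 1.** *If $|I|=2$, the same laws hold in all algebras $\Phi(\Omega)$ with $\Omega$ finite as in all algebras $\underline\Phi(\Omega)$ with $\Omega$ finite. They form a decidable set.*

*Proof.* Casanova et al. (2021, Section 6) embed $\Phi(\Omega)$ into the algebra of sets of its atoms. There $\epsilon_{\{1\}}$ and $\epsilon_{\{2\}}$ become the saturation operators of two commuting equivalence relations, whose product is the universal relation. Read terms as modal formulas accordingly. If a law fails in $\Phi(\Omega)$, then
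$$\Box_1\Box_2\bigwedge_j(s_j\leftrightarrow t_j)\ \wedge\ \neg(s\leftrightarrow t)$$
is satisfiable. If this formula is satisfiable, the law fails in the algebra of subsets of some finite product $\Omega'$. That algebra embeds into the strictly desirable sets on $\Omega'$ (ibid.). So the law fails in $\underline\Phi(\Omega')$, and hence in $\Phi(\Omega')$. Both kinds of failure are therefore equivalent to the satisfiability of the formula. ∎

## 8 Outlook

The axioms of information algebras account for many theorems on imprecise probabilities. Theorem 5 shows that, on finite spaces with three or more variables, no effective extension of them accounts for exactly the valid laws. The obstruction is already present for lower previsions. It comes from finite dimension, used in Theorem 3, together with the Archimedean property of the utility scale, used in Lemma 4.

Several cases remain open. For a fixed space, our proof needs three blocks of variables with at least three joint values each. It does not cover three binary variables. Nor does it cover a fixed space with two variables, since Proposition 1 concerns all finite spaces together. Infinite possibility spaces have not been considered. Finally, the identities of a fixed finite space are decidable by Theorem 1, but we do not know whether finitely many of them imply the rest.
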